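# A Short Proof of Acceleration for the Bregman Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and He proved that an accelerated Bregman proximal point method converges at the rate $O(1/(\sum_{k<T}\sqrt{\eta_k})^2)$ for arbitrary proximal parameters $\eta_k$. They also obtained primal rates for the associated augmented Lagrangian method. We derive these results, for the same algorithms, from one inequality between Bregman divergences. Its proof is a one-line induction that involves neither the objective nor the proximal parameters. The inequality also covers the unaccelerated method, and it removes the logarithmic factor from the accelerated primal rate.

## 1 Introduction

We consider the convex programs
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t. } Ax=b \tag{1}$$
and
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t. } Ax\le b. \tag{2}$$
Here $f$ is a proper closed convex function, $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $A\in\mathbb R^{m\times n}$. Write
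$$L(x,\lambda)=f(x)+\lambda^\top(Ax-b),\qquad d(\lambda)=\inf_{x\in\mathcal X}L(x,\lambda).$$
The dual problem is to maximize $d$ over $\Lambda$, where $\Lambda=\mathbb R^m$ for (1) and $\Lambda=\mathbb R^m_+$ for (2).

Proximal steps on the dual give the augmented Lagrangian method [2], and Bregman proximal steps give its Bregman version, BALM [3]. Güler [4] accelerated the Euclidean proximal point method. Yan and He [1] extended this acceleration to Bregman divergences with the triangle scaling property, obtaining two methods called acc-BPP and acc-BALM. Their main result has a dual part, the rate of acc-BPP [1, Theorem 4.1], and a primal part, the rate of acc-BALM [1, Section 6].

There are two proofs of the dual part in [1], one by estimate sequences and one by dual averaging. Both assemble a model of $d$ from supporting hyperplanes and compare its maximum with $d(\lambda_k)$ inductively. The primal part combines the second proof with a separate one-step analysis of BALM. Inexact extensions of the dual part appear in [5, 6], again by Nesterov's technique.

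**Our contributions.**

1. We take the objective out of the induction. What remains is the nonnegativity of a signed sum of divergences (Lemma 3.1). No model of $d$ is needed, and the induction requires no relation between the momentum and the proximal parameters.
2. We obtain the theorems of [1] on acc-BPP, acc-BALM and BALM by substituting into this one lemma.
3. We sharpen the primal result. The objective error and constraint violation of acc-BALM are $O(1/(\sum_{k<T}\sqrt{\eta_k})^2)$. For constant parameters this is $O(1/T^2)$, compared with $O(\ln T/T^2)$ in [1].

**Related work.** The individual tools are known. Lemma 2.1 is essentially the lemma of Chen and Teboulle [7]. Testing a proximal step at a convex combination of the current iterate and a comparison point is familiar from the analysis of FISTA; see [8]. Bounding a regularized affine function by the divergence from its minimizer is the basic step of dual averaging [9, 10], and is used in [1]. Triangle scaling comes from [11]. Our contribution is to separate the argument so that the dual averaging step acts on divergences alone.

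Pairing an averaged primal point with the last dual iterate follows [9, 10]. For Euclidean distances and equality constraints, the $O(1/T^2)$ primal rate is due to [12]. Recent papers treat different algorithms, including Bregman gradient methods with acceptance tests [13] and Euclidean accelerated augmented Lagrangian methods [14, 15].

Section 2 describes the methods, and Section 3 proves the key inequality. Sections 4 and 5 deduce the dual and primal rates.

## 2 Preliminaries: Bregman proximal steps

In Sections 2–4, $\Lambda$ may be any closed convex set. For acc-BPP, $d$ may be any proper concave function on $\Lambda$. Let $h$ be strictly convex and continuously differentiable on $\Lambda$, and let
$$D_h(u,v)=h(u)-h(v)-\nabla h(v)^\top(u-v)\ge0 .$$
The accelerated rates use the following assumption.

**Assumption 2.1 (triangle scaling).** There is $G>0$ such that, for all $u,v,w\in\Lambda$ and $\theta\in[0,1]$,
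$$D_h\big((1-\theta)u+\theta w,\ (1-\theta)u+\theta v\big)\le G\theta^2D_h(w,v). \tag{3}$$

In [1] this is stated for interior points, from which it extends by continuity.

All the methods are instances of one scheme. As in [1], the subproblems are taken to be solvable and are solved exactly.

> **Algorithm 1.** Given $\lambda_0\in\Lambda$, $G>0$, $\eta_k>0$ and $\theta_k\in(0,1]$, repeat for $k\ge0$:
>
> 1. $v_k=\arg\min_{\lambda\in\Lambda}\big\{GD_h(\lambda,\lambda_0)-\sum_{j<k}\theta_j^{-1}(\nabla h(\lambda_{j+1})-\nabla h(y_j))^\top\lambda\big\}$.
> 2. $y_k=(1-\theta_k)\lambda_k+\theta_kv_k$.
> 3. Choose a proper concave $q_k$ and set $\lambda_{k+1}=\arg\max_{\lambda\in\Lambda}\{\eta_kq_k(\lambda)-D_h(\lambda,y_k)\}$.

The proximal point method takes $q_k=d$. The augmented Lagrangian method takes
$$q_k=L(x_{k+1},\cdot),\qquad x_{k+1}\in\arg\min_{x\in\mathcal X}\ \sup_{\lambda\in\Lambda}\big\{L(x,\lambda)-\eta_k^{-1}D_h(\lambda,y_k)\big\}. \tag{4}$$
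The accelerated versions start from a number $W_0\ge0$ and determine $\theta_k$ and $W_{k+1}$ by
$$W_{k+1}=\eta_k/\theta_k^2,\qquad (1-\theta_k)W_{k+1}=W_k. \tag{5}$$
For acc-BPP with initial parameter $A_0>0$ we have $W_0=G/A_0$. For its dual averaging form, and for acc-BALM, we have $W_0=0$. Appendix A matches this notation with that of [1].

We will use the following optimality condition.

**Lemma 2.1.** *Let $u$ maximize $q-\psi$ over a convex set $C$, where $q$ is concave and finite at $u$, and $\psi$ is differentiable at $u$. Then for all $z\in C$,*
$$q(z)-q(u)\le\nabla\psi(u)^\top(z-u). \tag{6}$$
*If moreover $\psi\ge0$ and $\psi-ch$ is affine for a constant $c$, then*
$$q(z)-q(u)\le\psi(z)-cD_h(z,u). \tag{7}$$

*Proof.* For small $t>0$ and $u_t=u+t(z-u)$, concavity and optimality give
$$t(q(z)-q(u))\le q(u_t)-q(u)\le\psi(u_t)-\psi(u).$$
Divide by $t$ and let $t\downarrow0$ to get (6). If $\psi-ch$ is affine, the right side of (6) equals $\psi(z)-\psi(u)-cD_h(z,u)$, which gives (7). ∎

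## 3 A generic inequality for Bregman proximal steps

For $\lambda\in\Lambda$, define
$$z_k=z_k(\lambda)=(1-\theta_k)\lambda_k+\theta_k\lambda .$$
This is $y_k$ with $v_k$ replaced by $\lambda$.

**Lemma 3.1.** *Suppose that (3) holds for $\theta=\theta_0,\dots,\theta_{T-1}$. Then Algorithm 1 satisfies, for all $\lambda\in\Lambda$,*
$$\sum_{k<T}\frac{\eta_k}{\theta_k^2}\big(q_k(z_k)-q_k(\lambda_{k+1})\big)\le GD_h(\lambda,\lambda_0). \tag{8}$$

*Proof.* Applying (7) to step 3 gives
$$\eta_k\big(q_k(z_k)-q_k(\lambda_{k+1})\big)\le D_h(z_k,y_k)-D_h(z_k,\lambda_{k+1}).$$
It therefore suffices to show that each function
$$R_k(\lambda)=GD_h(\lambda,\lambda_0)-\sum_{j<k}\theta_j^{-2}\big[D_h(z_j,y_j)-D_h(z_j,\lambda_{j+1})\big]$$
is nonnegative on $\Lambda$.

The term $h(z_j)$ cancels in each bracket, leaving an affine function of $\lambda$ with gradient $\theta_j(\nabla h(\lambda_{j+1})-\nabla h(y_j))$. So $R_k$ is the objective of step 1 plus a constant. In particular, $R_k-Gh$ is affine and $v_k$ minimizes $R_k$.

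Clearly $R_0\ge0$. If $R_k\ge0$, then (7) with $q=0$ and $\psi=R_k$, followed by (3), gives
$$R_k(\lambda)\ \ge\ GD_h(\lambda,v_k)\ \ge\ \theta_k^{-2}D_h(z_k,y_k)\ \ge\ R_k(\lambda)-R_{k+1}(\lambda).$$
Hence $R_{k+1}\ge0$. ∎

The purpose of rule (5) is to make the left side of (8) telescope, as we now show.

## 4 Convergence of the accelerated Bregman proximal point method

Let $\lambda^*$ maximize $d$, and put
$$a_k=W_{k+1}-W_k=\theta_kW_{k+1}=\eta_k/\theta_k,\qquad \Sigma_T=\sum_{k<T}\sqrt{\eta_k}.$$
When $W_0>0$ we take $d(\lambda_0)$ finite. When $W_0=0$, terms multiplied by $W_0$ are omitted.

**Theorem 4.1.** *Under Assumption 2.1, acc-BPP with $W_0=G/A_0$ satisfies, for $T\ge1$,*
$$d(\lambda^*)-d(\lambda_T)\le\Big[\prod_{k<T}(1-\theta_k)\Big]\big(d(\lambda^*)-d(\lambda_0)+A_0D_h(\lambda^*,\lambda_0)\big),$$
*where*
$$\frac1{\big(1+\sqrt{A_0/G}\,\Sigma_T\big)^2}\le\prod_{k<T}(1-\theta_k)\le\frac1{\big(1+\frac12\sqrt{A_0/G}\,\Sigma_T\big)^2}.$$
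*With $W_0=0$ it satisfies, for all $\lambda\in\Lambda$,*
$$d(\lambda)-d(\lambda_T)\le \frac{GD_h(\lambda,\lambda_0)}{W_T}\le\frac{4GD_h(\lambda,\lambda_0)}{\Sigma_T^2}.$$

*Proof.* Let $d(\lambda)$ be finite. Concavity and (5) give $W_{k+1}d(z_k)\ge W_kd(\lambda_k)+a_kd(\lambda)$. Substituting into (8) and telescoping yields
$$W_T\big(d(\lambda)-d(\lambda_T)\big)\le W_0\big(d(\lambda)-d(\lambda_0)\big)+GD_h(\lambda,\lambda_0). \tag{9}$$
The growth of the weights is a standard computation (cf. [4]). By (5),
$$\sqrt{W_{k+1}}-\sqrt{W_k}=\frac{\sqrt{\eta_k}}{\theta_k}\big(1-\sqrt{1-\theta_k}\big)=\frac{\sqrt{\eta_k}}{1+\sqrt{1-\theta_k}},$$
and summing gives
$$\sqrt{W_0}+\tfrac12\Sigma_T\le\sqrt{W_T}\le\sqrt{W_0}+\Sigma_T. \tag{10}$$
Since $\prod_{k<T}(1-\theta_k)=W_0/W_T$, all the claims follow from (9) and (10). ∎

## 5 Ergodic convergence of acc-BALM and BALM

We return to (1) and (2). As in [1], we assume that there are primal and dual solutions with $f(x^*)=d(\lambda^*)$.

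We use the classical fact (see [2, 3]) that the step (4) satisfies
$$L(x_{k+1},\lambda_{k+1})=d(\lambda_{k+1}). \tag{11}$$
For completeness, here is a proof. Let $P(r)=\sup_{\lambda\in\Lambda}\{\lambda^\top r-D_h(\lambda,y_k)/\eta_k\}$. The subgradients of this conjugate function are the maximizers in its definition, and a convex function is differentiable wherever it has exactly one subgradient [16, Theorems 23.5 and 25.1]. Strict convexity of $h$ thus gives $\nabla P(Ax_{k+1}-b)=\lambda_{k+1}$. Now (6), with $q=-f$ and $\psi(x)=P(Ax-b)$, says that $x_{k+1}$ minimizes $L(\cdot,\lambda_{k+1})$ over $\mathcal X$.

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$, and set
$$\mathcal B=\{\lambda\in\Lambda:\|\lambda\|\le2\|\lambda^*\|+1\},\qquad M=\max_{\lambda\in\mathcal B}D_h(\lambda,\lambda_0).$$
We measure constraint violation by
$$\nu(x)=\max\{u^\top(Ax-b):u\in\Lambda,\ \|u\|\le1\}.$$
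For (1), this is $\|Ax-b\|_\star$. For (2), it is $\|[Ax-b]_+\|_\star$ whenever the norm is monotone in the absolute values of the coordinates, as every $\ell_p$ norm is. The latter identity is used tacitly in [1], and Appendix B shows that some condition on the norm is needed there.

The next lemma is a version of the usual passage from a Lagrangian bound to primal bounds [1, 17].

**Lemma 5.1.** *If $x\in\mathcal X$ and $L(x,\lambda)-f(x^*)\le\varepsilon$ for all $\lambda\in\mathcal B$, then $|f(x)-f(x^*)|\le\varepsilon$ and $\nu(x)\le\varepsilon$.*

*Proof.* The affine function $F=L(x,\cdot)-f(x^*)$ has $F(0)=f(x)-f(x^*)$ and $F(\lambda^*)\ge0$. For $u\in\Lambda$ with $\|u\|\le1$, the points $0$, $2\lambda^*$ and $\lambda^*+u$ lie in $\mathcal B$. Hence each of
$$F(0),\qquad -F(0)=F(2\lambda^*)-2F(\lambda^*),\qquad u^\top(Ax-b)=F(\lambda^*+u)-F(\lambda^*)$$
is at most $\varepsilon$. ∎

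### 5.1 The accelerated method

Here $W_0=0$, so $W_T=\sum_{k<T}a_k$. Define the averages
$$\tilde x_T=\frac1{W_T}\sum_{k<T}a_kx_{k+1},\qquad\tilde\lambda_T=\frac1{W_T}\sum_{k<T}a_k\lambda_{k+1}.$$

**Theorem 5.1.** *Under Assumption 2.1, acc-BALM satisfies, for all $T\ge1$, $x\in\mathcal X$ and $\lambda\in\Lambda$,*
$$L(\tilde x_T,\lambda)-d(\lambda_T)\le\frac{GD_h(\lambda,\lambda_0)}{W_T}, \tag{12}$$
$$\max\big\{|f(\tilde x_T)-f(x^*)|,\ \nu(\tilde x_T)\big\}\le\frac{GM}{W_T}\le\frac{4GM}{\Sigma_T^2}, \tag{13}$$
$$L(\tilde x_T,\lambda)-L(x,\tilde\lambda_T)\le\frac{GD_h(\lambda,\lambda_0)+GD_h(\lambda^*,\lambda_0)\sum_{k<T}\theta_k}{W_T}. \tag{14}$$

*Proof.* The function $q_k=L(x_{k+1},\cdot)$ is affine and at least $d$. By (5) and (11), the $k$-th term of (8) is therefore at least
$$a_kL(x_{k+1},\lambda)+W_kd(\lambda_k)-W_{k+1}d(\lambda_{k+1}).$$
Telescoping and convexity of $L(\cdot,\lambda)$ give (12). Since $d(\lambda_T)\le f(x^*)$, Lemma 5.1 and (10) give (13).

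Finally, (12) at $\lambda=\lambda^*$ implies $f(x^*)-d(\lambda_{k+1})\le GD_h(\lambda^*,\lambda_0)/W_{k+1}$ for every $k$. We average these bounds with weights $a_k/W_T$, using $d\le L(x,\cdot)$ and $a_k/W_{k+1}=\theta_k$:
$$f(x^*)-L(x,\tilde\lambda_T)\le\frac{GD_h(\lambda^*,\lambda_0)}{W_T}\sum_{k<T}\theta_k .$$
Adding (12), again with $d(\lambda_T)\le f(x^*)$, proves (14). ∎

**Discussion.** Inequality (14) is the theorem of [1, Section 6]. The primal bound in [1] is deduced from it, and equals $GM(1+\sum_{k<T}\theta_k)/W_T$. The extra factor comes from averaging the multipliers, which (13) does not require. For $\eta_k=\eta(k+1)^p$ with $p\ge0$, we have $\Sigma_T\ge\sqrt\eta\,T^{p/2+1}/(p/2+1)$. Both errors in (13) are then at most $(p+2)^2GM/(\eta T^{p+2})$, compared with $O(\ln T/T^{p+2})$ in [1].

### 5.2 The unaccelerated method

BALM consists of (4) and step 3 with $y_k=\lambda_k$. Let $\bar x_T$ be the average of $x_1,\dots,x_T$ with weights proportional to $\eta_0,\dots,\eta_{T-1}$. Lemma 3.1 also recovers [1, Theorem 3.1].

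**Theorem 5.2.** *Without Assumption 2.1, BALM satisfies*
$$\max\big\{|f(\bar x_T)-f(x^*)|,\ \nu(\bar x_T)\big\}\le\frac{M}{\sum_{k<T}\eta_k}.$$

*Proof.* Take $\theta_k=1$ and $G=1$, for which (3) is an identity. If $y_j=\lambda_j$ for all $j<k$, then $R_k=D_h(\cdot,\lambda_k)$, so $y_k=v_k=\lambda_k$. Thus Algorithm 1 with (4) is BALM. By (11), $q_k(\lambda_{k+1})\le f(x^*)$, so (8) gives
$$\sum_{k<T}\eta_k\big(L(x_{k+1},\lambda)-f(x^*)\big)\le D_h(\lambda,\lambda_0).$$
Convexity and Lemma 5.1 finish the proof. ∎

## 6 Conclusions

The rates of acc-BPP, acc-BALM and BALM all follow from $R_k\ge0$, a statement about the divergence alone. The objective enters through one proximal inequality per step and may change from step to step. This is why the primal and dual bounds have the same proof and the same order.

## Appendix

### A. Equivalence with the algorithms of Yan and He

*Dual averaging form and acc-BALM.* The $v$-update in [1] is step 1 of Algorithm 1, after changing sign and dropping constants. The parameter rule there is $\theta_0=1$ and $\eta_k/\theta_k^2=(1-\theta_{k+1})\eta_{k+1}/\theta_{k+1}^2$. This is (5) with $W_0=0$, and the quantity $S_{T-1}$ of [1] is $W_T$.

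*Generic form.* The rule in [1] is $A_{k+1}=(1-\theta_k)A_k=G\theta_k^2/\eta_k$, which is (5) with $W_k=G/A_k$. The point $v_k$ maximizes $\phi_k$, where
$$\phi_0=d(\lambda_0)-A_0D_h(\cdot,\lambda_0),\qquad\phi_{k+1}=(1-\theta_k)\phi_k+\theta_k\ell_k,$$
and $\ell_k$ is affine with gradient $(\nabla h(\lambda_{k+1})-\nabla h(y_k))/\eta_k$. Then $W_{k+1}\phi_{k+1}=W_k\phi_k+(\eta_k/\theta_k)\ell_k$. Hence $-W_k\phi_k$ is the objective of step 1 plus a constant.

*Memoryless form.* This variant performs step 1 over the whole domain of $h$, with the assumptions on $h$, including (3), imposed there. The induction in Lemma 3.1 then shows $R_k\ge0$ on that domain. The rest of the proof is unchanged.

### B. The choice of norm for inequality constraints

For an arbitrary norm, $\nu(x)$ cannot be replaced by $\|[Ax-b]_+\|_\star$. Take
$$f(x)=\tfrac12(x-1)^2,\quad\mathcal X=\mathbb R,\quad A=(1,0)^\top,\quad b=0,\quad h=\tfrac12\|\cdot\|_2^2,\quad\lambda_0=0,\quad\eta_0=G=1.$$
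Both BALM and acc-BALM give $x_1=1/2$, and $\lambda^*=(1,0)^\top$ is a dual solution.

Let $\|u\|=|u_1+u_2|+\delta|u_1-u_2|$ with $0<\delta\le1$. Then $M\le25/2$, so for $T=1$ the primal bounds here and in [1] are at most $25$. Testing with the unit vector $(1,-1)^\top/(2\delta)$ gives $\|[Ax_1-b]_+\|_\star\ge1/(4\delta)$, which exceeds $25$ when $\delta<1/100$. The bounds on $\nu$ hold for every norm.

## References

[1] S. Yan and N. He. Bregman augmented Lagrangian method and its acceleration. arXiv:2002.06315, 2020.

[2] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1(2):97–116, 1976.

[3] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 18(1):202–226, 1993.

[4] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2(4):649–664, 1992.

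[5] L. Yang and K.-C. Toh. Bregman proximal point algorithm revisited: a new inexact version and its inertial variant. arXiv:2105.10370, 2021.

[6] X. Chen, F. Wang, J. Liu and L. Cui. An inexact Bregman proximal point method and its acceleration version for unbalanced optimal transport. arXiv:2402.16978, 2024.

[7] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3(3):538–543, 1993.

[8] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 166(3):968–982, 2015.

[9] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103(1):127–152, 2005.

[10] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[11] F. Hanzely, P. Richtárik and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045, 2018.

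[12] V. Nedelcu, I. Necoara and Q. Tran-Dinh. Computational complexity of inexact gradient augmented Lagrangian methods: application to constrained MPC. *SIAM J. Control Optim.*, 52(5):3109–3134, 2014.

[13] Y. Yamashita, S. Takahashi and A. Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773, 2026.

[14] M. X. Burns and J. Liang. Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878, 2026.

[15] X. He. Augmented Lagrangian methods with Nesterov acceleration for convex optimization with nonlinear inequality constraints. arXiv:2611.20134, 2026.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. *Math. Program.*, 2019.
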